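# Influence Maximization from Samples without Random Seeding

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization from samples (IMS) asks for $k$ good seeds in an unknown network, given only time-stamped cascades. The constant-factor algorithms of Zhang, Chen, Sun and Zhang require every node to be seeded at random in the data. We allow most nodes never to be seeds; all cascades may even start from one fixed node. The benchmark is the best set of $k$ nodes that are each *activated* with probability at least $\gamma$.

Suppose that every node resists all its in-neighbors with inverse-polynomial probability, and that each cascade has a single source or independent seeds with probabilities bounded away from one. For directed independent cascade (IC) and linear threshold (LT) networks, we achieve the ratio $(1-o(1))/\ln(1/\gamma)$ as $\gamma\to0$. No algorithm beats $(1+o(1))/\ln(1/\gamma)$, even with unlimited samples.

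For single-source IC cascades we also prove two results without the resistance condition. On every undirected network, the spread of every set of such nodes is learnable, which gives the ratio $1-1/e-\varepsilon$. On every directed network, if cascades last at most $L$ steps and record who activated whom (with a known tie-breaking order), the ratio $1/(L+2)-\varepsilon$ is achievable and $1/(L-1)$ cannot be beaten. All time and sample bounds are polynomial in the network size and $1/\gamma$, though of high degree.

**Keywords:** influence maximization, network inference, optimization from samples, observational data, dominators

## 1 Introduction

In influence maximization, one chooses $k$ seed nodes so that a random diffusion started from them activates as many nodes as possible in expectation. On a known network, the greedy algorithm attains the ratio $1-1/e-\varepsilon$ under the independent cascade (IC) and linear threshold (LT) models (Kempe et al., 2003). Zhang et al. (2021) asked what can be done when the only input is a log of past cascades. They named the problem *influence maximization from samples* (IMS) and gave constant-factor algorithms for it.

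Those algorithms assume that each recorded cascade seeds every node independently with probability at least $\gamma$. Such a log is in effect a randomized trial on the whole population. In a passive log, a few accounts may start all the cascades, while everyone else is reached only through other people. A company, for example, may have seen nothing but the spread of its own announcements. This leads to the following problem.

> **IMS without random seeding.** We observe cascades on an unknown network, and most nodes may never be seeds. How well can we compete with the best $k$ nodes among those that a cascade activates with probability at least $\gamma$?

The benchmark needs some such restriction, since a node that is never active shows nothing of its influence. If every node is activated with probability at least $\gamma$, as under random seeding, the benchmark is the unrestricted optimum.

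The difficulty is that the influence function is no longer identifiable. If every path from the sources to $x$ passes through $v$, then the edge $(x,v)$ affects no observed cascade. Yet this edge may be what makes $x$ the best seed. We obtain three results.

First, we determine the optimal ratio on directed networks, including its leading constant. We assume that every activation could have failed with probability at least $\alpha$ (Assumption 1). Its network part is standard in network inference, and its seed part admits every distribution over single sources. Put
$$\Lambda=3+\ln(1/\gamma).$$
Under both IC and LT, we achieve the ratio $1/(\Lambda+2\sqrt\Lambda+2)$, up to an arbitrarily small error (Theorems 2 and 5). No algorithm beats $(1+o(1))/\Lambda$ (Theorem 6). The same algorithm gets within $1-\varepsilon$ of the benchmark with $O_\varepsilon(k\Lambda)$ seeds, and attains $1-1/e-\varepsilon$ on acyclic networks. Under IC, dropping either part of the assumption makes the ratio polynomially small in $\gamma$ (Theorem 7).

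Second, undirected IC networks need neither random seeding nor any condition on their edge probabilities. Single-source cascades suffice to learn the spread of every set of nodes that are each activated with probability at least $\gamma$. The ratio $1-1/e-\varepsilon$ follows (Theorem 3).

Third, we treat arbitrary directed IC networks when single-source cascades also record who activated whom. If the cascades last at most $L$ steps, the optimal ratio lies between $1/(L+2)$ and $1/(L-1)$ (Theorems 4 and 6).

The main work is in the first result. We show that the unlearnable edges used by the optimal seeds almost always point to bottlenecks, through which observed cascades must pass to reach those seeds. These bottlenecks form $k$ chains. Cascades traverse each chain with probability $\Omega(\gamma)$, so the failure probabilities along it sum to at most $\Lambda$. One suitably random seed per chain then recovers a $1/(1+\Lambda)$ fraction of the spread of all the bottlenecks together.

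### 1.1 Related Work

Optimization from samples was introduced by Balkanski et al. (2017), who ruled out constant ratios for coverage functions. Chen et al. (2020) obtained constant ratios from structured samples, and Zhang et al. (2021) extended them to diffusion. Both positive results require every element to appear in the sampled sets. With random seed sets of expected size $O(k)$, Zhang et al. need no condition on the network. Our first result is therefore incomparable with theirs on directed networks, and Theorem 7 explains why. Earlier, Goyal et al. (2011) selected seeds from passive logs, without a guarantee for the underlying network.

The closest later work is that of Liu et al. (2025) and Kagan et al. (2024). Liu et al. apply pessimistic estimates to offline combinatorial bandits, including IMS, and our deletion of poorly observed edges follows the same principle. Their bounds need data about every edge that the optimal seeds can use, which is what fails here. Kagan et al. characterize when the weights of a known graph are identifiable under a general seed distribution, and analyze estimation in that case. Our optimization guarantees also hold on unidentifiable instances.

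Maximum likelihood for cascades was studied by Netrapalli and Sanghavi (2012), Narasimhan et al. (2015), and Pouget-Abadie and Horel (2015). The diffusion's own randomness has been used for estimation in online influence maximization (Zhang et al., 2022) and in acyclic causal bandits (Feng and Chen, 2023). Our estimation step builds on these ideas. The PAC bounds of Narasimhan et al. and of He et al. (2016) concern seed sets drawn from the training distribution, which for us may be a single node.

Our analysis uses an approximate, probabilistic version of the dominator tree of a flow graph (Lengauer and Tarjan, 1979). For undirected percolation, Gladkov (2024, Theorem 1.3) showed that two nodes are almost always connected if a third node reaches them with non-negligible probability and almost never reaches just one of them. That theorem suggested Lemma 8, which concerns signed edge weights and has a different proof.

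### 1.2 Organization

Section 2 fixes the model and the tools. Sections 3 and 4 give the algorithms for IC and LT. Section 5 proves the impossibility results, and Section 6 concludes.

## 2 Preliminaries

**Network and diffusion models.** A network $G$ has a set $V$ of $n\ge2$ nodes and a parameter $p_{xv}\in[0,1]$ for each ordered pair of distinct nodes. Non-edges have parameter zero. We use the live-edge form of both models (Kempe et al., 2003).

- Under IC, each pair $(x,v)$ is live independently with probability $p_{xv}$.
- Under LT, $\sum_xp_{xv}\le1$. Each $v$ independently chooses at most one live incoming edge, choosing $(x,v)$ with probability $p_{xv}$.

Write $x\to y$ if there is a live path from $x$ to $y$, possibly of length zero. Let $\Phi(S)$ be the set reachable from $S$. The spread $\sigma(S)=\mathbb E|\Phi(S)|$ is monotone and submodular. Coupling the live edges gives, in both models,
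$$|\sigma^p(S)-\sigma^{p'}(S)|\le n\|p-p'\|_1.\tag{1}$$

**The sampling setting.** A seed set $S_0$ is drawn from an unknown distribution $\mathcal D$, independently of the live edges. Let $S_\tau$ be the set of nodes within live distance $\tau$ of $S_0$. A *cascade* is the sequence $(S_0,\dots,S_n)$, and the input consists of $t$ independent cascades. They are *single-source* if $\mathcal D$ is supported on singletons.

Put $S_{-1}=\emptyset$, $F_\tau=S_\tau\setminus S_{\tau-1}$ and $A=S_{n-1}=S_n$. Define
$$r(u)=\Pr[u\in A],\qquad V_\gamma=\{u:r(u)\ge\gamma\},\qquad \mathrm{OPT}_\gamma=\max_{T\subseteq V_\gamma,\ |T|\le k}\sigma(T).$$
We state errors additively. They are also relative errors, since $\mathrm{OPT}_\gamma\ge1$ unless $V_\gamma$ is empty.

**Notations.** For an array $f$ on pairs, let $f(X,Y)=\sum_{x\in X,y\in Y}f_{xy}$. A path *avoids* $v$ if $v$ is none of its nodes, endpoints included. Let
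$$r(x;v)=\Pr[S_0\to x\text{ avoiding }v],\qquad \pi(x,y;v)=\Pr[x\to y\text{ avoiding }v].$$
Let $g_v(S)$ be the probability that no live edge enters $v$ from $S$. Under IC it equals $e^{-\theta(S,v)}$, where $\theta_{xv}=-\ln(1-p_{xv})$. Under LT it equals $1-p(S,v)$. Given a history $H=(S_0,\dots,S_\tau)$, the nodes $v\notin S_\tau$ stay inactive at the next step independently, with probabilities
$$a_v(H)=g_v(S_\tau)/g_v(S_{\tau-1}).$$

**Assumption 1 (Activations can fail).** For some $\alpha\in(0,1]$:

1. $g_v(V\setminus\{v\})\ge\alpha$ for every $v$.
2. $\mathcal D(S\setminus\{x\})\ge\alpha\,\mathcal D(S)$ whenever $x\in S$ and $|S|\ge2$.

Under IC, Condition 1 is the network condition used by Narasimhan et al. (2015) and Zhang et al. (2022). Condition 2 is vacuous for single-source cascades. It also holds for independent seeds with probabilities in $[0,1-\alpha]$.

The algorithms are given $\alpha$ and $\gamma$, and $\varepsilon,\delta\in(0,1)$. "Polynomial" means polynomial in $n$, $1/\gamma$, $1/\varepsilon$, $\ln(1/\delta)$ and, where Assumption 1 is used, $1/\alpha$.

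**Tools.** For independent edges, Harris's inequality says that increasing functions are nonnegatively correlated (Harris, 1960). The BK inequality says that two increasing events occur on disjoint edge sets with probability at most the product of their probabilities (van den Berg and Kesten, 1985). We use the greedy algorithm in the following form.

**Lemma 1 (after Nemhauser et al., 1978).** Given a network, a set $W\subseteq V$ and a budget $k'$, one can find in polynomial time a set $S\subseteq W$ with $|S|\le k'$ such that, with probability at least $1-\delta$,
$$\sigma(S)\ge(1-e^{-k'/m})\,\mathbb E\sigma(Z)-\varepsilon$$
for every $m\ge1$ and every random $Z\subseteq W$ with $\mathbb E|Z|\le m$.

*Proof.* Averaging over polynomially many live-edge graphs gives a monotone submodular $f$ within $\varepsilon/2$ of $\sigma$ on all sets. For any $R$,
$$\mathbb Ef(Z)\le f(R)+m\max_{z\in W}\big(f(R\cup\{z\})-f(R)\big).$$
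Each greedy step therefore closes at least a $1/m$ fraction of the gap to $\mathbb Ef(Z)$. ∎

## 3 Algorithms under the IC Model

### 3.1 Network Inference

We first fit a network with nearly the right cascade distribution, and then determine which of its parameters can be trusted. Let $P$ and $\hat P$ be the cascade distributions of $p$ and $\hat p$, both with seed distribution $\mathcal D$.

The first lemma combines the concavity observed by Netrapalli and Sanghavi (2012) with a standard likelihood-ratio argument (Wong and Shen, 1995). It does not need Assumption 1.

**Lemma 2.** Let $\zeta\in(0,1)$ and $t\ge Cn^2\zeta^{-2}\ln(2n/(\zeta\delta))$, where $C$ is an absolute constant. In time polynomial in $n$ and $t$, one can compute $\hat p$ such that $\|P-\hat P\|_1\le\zeta$ with probability at least $1-\delta$. Moreover, $\hat\theta_{xv}\le M:=\lceil\ln(2nt)\rceil$ for all pairs, and $\hat p$ can be taken symmetric if $p$ is.

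*Proof.* Given $S_0$, the likelihood of a cascade is
$$\prod_{v\notin A}g_v(A)\ \prod_{\tau\ge1}\prod_{v\in F_\tau}\big(g_v(S_{\tau-2})-g_v(S_{\tau-1})\big).\tag{2}$$
Its factors are $e^{-\theta(A,v)}$ and $e^{-\theta(S_{\tau-2},v)}(1-e^{-\theta(F_{\tau-1},v)})$, which are log-concave in $\theta$.

Let $\xi=1/(2n^2t)$. To *round* $\theta$, raise each coordinate to the next larger multiple of $\xi$ and cap it at $M$. This multiplies each factor by at least $e^{-n\xi}(1-e^{-M})\ge1-1/(nt)$. The sample likelihood has at most $nt$ factors, so it is multiplied by at least $1/4$.

On the box with coordinates in $[\xi,M]$, the log-likelihood is concave and has polynomially bounded gradient. Maximize it there to within $\ln2$, over symmetric arrays if $p$ is symmetric, and round the result. We obtain a grid point whose likelihood is at least $1/32$ of the true one.

There are at most $(M/\xi)^{n^2}$ grid points. If one of them has cascade distribution $P'$ with $\|P-P'\|_1>\zeta$, then $\sum\sqrt{PP'}\le e^{-\zeta^2/8}$. Apply Markov's inequality to the square root of its likelihood ratio. The ratio reaches $1/32$ with probability at most $\sqrt{32}\,e^{-t\zeta^2/8}$, and a union bound finishes the proof. ∎

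For every history $H$, we have $P(H)|a_v-\hat a_v|\le|P(H)a_v-\hat P(H)\hat a_v|+|P(H)-\hat P(H)|$. Hence $\|P-\hat P\|_1\le\zeta$ implies, for each $v$ and $0\le\tau<n$,
$$\mathbb E\big[\mathbf 1(v\notin S_\tau)\,|a_v(H)-\hat a_v(H)|\big]\le2\zeta.\tag{3}$$

Zhang et al. (2021) isolate an edge $(x,v)$ by conditioning on whether $x$ is a seed. We compare instead two histories that differ only in the activation of $x$. Let $c(x,v)=\Pr[x\in A,\ v\notin A]$.

**Lemma 3.** Under Assumption 1, $c(x,v)\ge\alpha^2r(x;v)/2$. If also $\|P-\hat P\|_1\le\zeta$, then
$$c(x,v)\,|p_{xv}-\hat p_{xv}|\le4n^2\zeta/\alpha^2.$$

*Proof.* Let $\mathcal R$ be the event that $S_0\to x$ avoiding $v$. It has the same conditional probability for the seed sets $S$ and $S\setminus\{v\}$, and it is impossible when $S=\{v\}$. Condition 2 therefore gives $\Pr[\mathcal R,\ v\notin S_0]\ge\alpha r(x;v)/2$. Independently of this event, $v$ has no live incoming edge with probability at least $\alpha$. This proves the first claim.

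Put $e(S)=|g_v(S)-\hat g_v(S)|$. The number $g_v(S_\tau)$ is the product of $a_v$ over the prefixes of the history, so (3) gives
$$\mathbb E[\mathbf 1(v\notin S_\tau)\,e(S_\tau)]\le2n\zeta.$$
For $x\in S$ we have $g_v(S)=(1-p_{xv})g_v(S\setminus\{x\})$, and likewise for $\hat g_v$. Since $g_v\ge\alpha$,
$$\alpha|p_{xv}-\hat p_{xv}|\le e(S)+e(S\setminus\{x\}).\tag{4}$$

Consider a history $H$ with $x\in F_\tau$ and $v\notin S_\tau$. Let $H^-$ be obtained by removing $x$ from its last set. Then $P(H^-)\ge\alpha P(H)$, by Condition 1 if $\tau\ge1$ and by Condition 2 if $\tau=0$. The only exception is $S_\tau=\{x\}$, where $e(S_\tau\setminus\{x\})=0$.

Multiply (4), with $S=S_\tau$, by $P(H)$, and sum over these histories and over $\tau<n$. Their total probability is at least $c(x,v)$. Since $H\mapsto H^-$ is injective, the right side sums to at most $2n^2\zeta(1+1/\alpha)$. ∎

**Algorithm 1: Estimate Visible Edges** (accuracy $\varepsilon$, threshold $\eta\in(0,1)$)

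1. Compute $\hat p$ by Lemma 2 with $\zeta=\varepsilon\alpha^4\eta/(32n^2)$.
2. Let $\hat c(x,v)$ be the fraction of cascades with $x\in A$ and $v\notin A$.
3. *Keep* $(x,v)$ if $\hat c(x,v)\ge\alpha^2\eta/4$. Otherwise *delete* it by setting $\hat p_{xv}=0$.

**Theorem 1.** Under Assumption 1, $\tilde O(n^6\varepsilon^{-2}\alpha^{-8}\eta^{-2})$ cascades suffice for the following to hold with probability at least $1-\delta$. Every kept pair has $|\hat p_{xv}-p_{xv}|\le\varepsilon$, and every deleted pair has $r(x;v)\le\eta$.

*Proof.* By Lemma 2 and Hoeffding's inequality, we may assume that the fit in Step 1 succeeds and that $|\hat c-c|\le\alpha^2\eta/8$ for all pairs. Kept pairs then have $c\ge\alpha^2\eta/8$, and deleted pairs have $c\le\alpha^2\eta/2$. Apply Lemma 3. ∎

### 3.2 Influence Maximization from Samples

#### 3.2.1 IMS under Assumption 1

Fix
$$\mu=\frac{\varepsilon\gamma^4}{256n^5},\qquad\eta=\frac{\varepsilon\mu}{n^4}.$$

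**Algorithm 2: IMS without Random Seeding** (budget $k'$)

1. Run Algorithm 1 with accuracy $\varepsilon/n^3$ and threshold $\eta$.
2. Return the set $S^A$ given by Lemma 1 on the resulting network, with $W=V$.

Assume that the conclusion of Theorem 1 holds. Let $G^\circ$ have the true parameters on kept pairs and zero elsewhere. A superscript $\circ$ refers to this network, coupled with $G$ by discarding the deleted live edges.

Fix an optimal $T\subseteq V_\gamma$. Its spread in $G^\circ$ may be negligible, so we must find other seeds that do well there. Define the *approximate dominators*
$$D(u)=\{v:r(u;v)\le\mu\},\qquad D=\bigcup_{u\in T}D(u)\supseteq T.$$

**Lemma 4.** For all nodes $x,y,v$, in any IC network and for any $\mathcal D$,
$$r(x;v)\,\pi(x,y;v)\le r(y;v),\tag{5}$$
$$r(y;v)\le r(y;x)+r(x;v).\tag{6}$$

*Proof.* For (5), condition on $S_0$ and apply Harris's inequality. For (6), a path to $y$ that avoids $v$ either avoids $x$, or reaches $x$ while avoiding $v$. ∎

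**Lemma 5.** We have $\Pr[A^\circ\ne A]\le n^2\eta$. Moreover, let $Q$ consist of $T$ and of all nodes of $D$ that have a deleted live incoming edge. Then
$$\sigma(T)\le\mathbb E|\Phi^\circ(Q)|+\varepsilon\le\sigma^\circ(D)+\varepsilon.$$

*Proof.* If $A^\circ\ne A$, some deleted pair $(x,v)$ has $x\in A^\circ$ and $v\notin A^\circ$. Then $x$ is reached avoiding $v$, which has probability at most $\eta$ for each pair.

Suppose that a simple live path from $u\in T$ uses a deleted edge $(x,v)$ with $v\notin D$. Then $u\to x$ avoiding $v$. By (5), this has probability at most $r(x;v)/r(u;v)\le\eta/\mu$. So, except with probability $n^3\eta/\mu=\varepsilon/n$, every deleted edge on a simple live path from $T$ has its head in $Q$. Starting each path after its last deleted edge then shows $\Phi(T)\subseteq\Phi^\circ(Q)$. ∎

The set $D$ may be much larger than $k$. The next lemma arranges it in a few reliable chains, ordered so that earlier chains hardly interfere with later ones. A *link* of a sequence is a pair $(z,d)$ of consecutive elements.

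**Lemma 6.** For every integer $b\ge1$, the set $D$ can be partitioned into sequences $D_1,\dots,D_m$, with $m\le b|T|$, such that the following hold in $G^\circ$.

1. In each sequence, the sum of $1-\Pr[z\to d]$ over its links is at most $\Lambda/b$.
2. If $(z,d)$ is a link of $D_j$ and $y\in D_i$ with $i<j$, then $\pi(y,d;z)\le\varepsilon/n^3$.

*Proof.* All probabilities in this proof refer to $G^\circ$. Each $d\in D$ still has $r(u;d)\le\mu$ for some $u\in T$. By Lemma 5, $r(d)\ge\gamma-n^2\eta-\mu\ge\gamma/2$. Put $\beta=\gamma/(2n)$ and $\nu=\beta^2\gamma/16$.

*Step 1: an order.* Let $U\subseteq D$ be nonempty. With probability at least $\gamma/2$, some node of $U$ is reached by a path that avoids the rest of $U$. Thus some $y\in U$ has $r(y;z)\ge\beta$ for all other $z\in U$. Removing such nodes one at a time orders $D$ so that
$$y<z\ \Longrightarrow\ r(y;z)\ge\beta.\tag{7}$$
We claim that for $x,y,z\in D$,
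$$z<x\ \text{ and }\ r(y;x)\le\beta\gamma/8\quad\Longrightarrow\quad r(x;z)\le4r(y;z)/\gamma.\tag{8}$$
Indeed, (5) and (7) give $\pi(z,y;x)\le\gamma/8$. A simple path from $S_0$ to $y$ either avoids $x$, or avoids $z$ from $x$ onward, or visits $z$ after $x$. Hence
$$\gamma/2\le r(y;x)+\pi(x,y;z)+\pi(z,y;x).$$
So $\pi(x,y;z)\ge\gamma/4$, and (8) follows from (5).

*Step 2: a forest.* Let the parent of $x\in D$ be the largest $z<x$ with $r(x;z)\le\beta^2/4$, if there is one. Count each node as its own ancestor. By (6), every ancestor $x$ of $y$ satisfies $r(y;x)\le n\beta^2/4=\beta\gamma/8$. We claim:

> (∗) If $z\ne y$ are in $D$ and $r(y;z)\le\nu$, then $z$ is an ancestor of $y$, and its child $x$ toward $y$ satisfies $r(x;z)\le4r(y;z)/\gamma$.

By (7), $z<y$. Let $x$ be the smallest ancestor of $y$ with $x>z$. By (8), $r(x;z)\le4r(y;z)/\gamma\le\beta^2/4$. So $x$ has a parent that is at least $z$. By the minimality of $x$, this parent is $z$.

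*Step 3: chains.* Each $z\in D\setminus T$ has $r(u;z)\le\mu\le\nu$ for some $u\in T$. By (∗), we can link $z$ to a child $d$ with
$$r(d;z)\le4\mu/\gamma.\tag{9}$$
Different nodes have different children. The links therefore partition $D$ into $|T|$ downward paths of the forest, each ending in $T$.

For a link $(z,d)$, a simple path to $d$ either avoids $z$ or splits at $z$ into edge-disjoint parts. The BK inequality, applied given $S_0$, yields $r(d)\le r(d;z)+r(z)\Pr[z\to d]$. By (9), $r(d;z)\le r(d)/(2n)$, so
$$\Pr[z\to d]\ge\Big(1-\frac1{2n}\Big)\frac{r(d)}{r(z)}.$$
The product of these bounds along a path telescopes to at least $\gamma/4$. Since $1-q\le\ln(1/q)$, the link weights $1-\Pr[z\to d]$ on the path sum to at most $\ln(4/\gamma)\le\Lambda$.

Split $[0,\Lambda]$ into $b$ equal intervals, and group the nodes of each path by the interval containing the total weight above them. The resulting sequences satisfy Property 1.

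Number the sequences in increasing order of their first nodes. Let $y\in D_i$, and let $(z,d)$ be a link of $D_j$ with $j>i$. Every ancestor of $y$ lies in $D_i$ or is smaller than the first node of $D_i$. Thus $z$ is not an ancestor of $y$, and (∗) gives $r(y;z)>\nu$. By (5) and (9),
$$\pi(y,d;z)\le\frac{4\mu}{\gamma\nu}=\frac{\varepsilon}{n^3}.\qquad∎$$

**Lemma 7.** For every integer $b\ge1$, there is a random set $Z$ with $|Z|\le bk$ and
$$\mathbb E\sigma^\circ(Z)\ge\frac b{b+\Lambda}\,\sigma(T)-2\varepsilon.$$

*Proof.* We work in $G^\circ$ with the partition of Lemma 6. For a sequence $D_j=(d_0,\dots,d_\ell)$, put $q_i=\Pr[d_{i-1}\to d_i]$, $w_0=1$ and $w_i=1-q_i$ for $i\ge1$. Independently of the live edges, let $Z$ contain one node of each sequence, chosen with probability proportional to $w_i$. By Property 1, $d_i$ is chosen with probability at least $w_i\,b/(b+\Lambda)$.

Let $B_j$ be the set reachable from $D_1\cup\dots\cup D_j$ along live edges whose heads lie outside $D$. Then
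$$\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_m=\Phi^\circ(D).$$
Fix a node $v$. The events $\mathcal E_j=\{v\in B_j\setminus B_{j-1}\}$ partition the event $D\to v$. We claim that
$$\Pr[\mathcal E_j]\le\sum_{i=0}^{\ell}w_i\Pr[\mathcal E_j,\ d_i\to v]+\frac{\ell\varepsilon}{n^2}.\tag{10}$$

Condition on $B_{j-1}=B$. This event depends only on edges with tails in $B$, so the edges inside $V\setminus B$ keep their product distribution. Also $B\cap D_j=\emptyset$. Write $\to_B$ for reachability inside $V\setminus B$, and put $q_i^B=\Pr[d_{i-1}\to_Bd_i]\le q_i$.

Suppose $v\notin B$. Then $\mathcal E_j$ is the increasing event that $D_j$ reaches $v$ inside $V\setminus B$ along edges with heads outside $D$. On this event, let $i$ be the least index with $d_i\to_Bv$. Either $i=0$, or the decreasing event $d_{i-1}\not\to_Bd_i$ occurs. Harris's inequality gives
$$
\begin{aligned}
\Pr[\mathcal E_j\mid B]&\le\Pr[\mathcal E_j,\ d_0\to_Bv\mid B]+\sum_{i\ge1}(1-q_i^B)\Pr[\mathcal E_j,\ d_i\to_Bv\mid B]\\
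&\le\sum_{i\ge0}w_i\Pr[\mathcal E_j,\ d_i\to v\mid B]+\sum_{i\ge1}(q_i-q_i^B).
\end{aligned}
$$
The final bound also holds if $v\in B$, since the left side is then zero.

Now average over $B$. The mean of $q_i-q_i^B$ is the probability that $d_{i-1}\to d_i$ but every such path meets $B_{j-1}$. In that case, take a simple path from $d_{i-1}$ to $d_i$ and a node $x\in B_{j-1}$ on it. Some $y$ in an earlier sequence reaches $x$ without visiting $d_{i-1}$, and hence reaches $d_i$ avoiding $d_{i-1}$. By Property 2 and a union bound over $y$, this has probability at most $\varepsilon/n^2$. This proves (10).

The events $\mathcal E_j$ are disjoint, and there are fewer than $n$ links in total. Therefore
$$\Pr[Z\to v]\ge\sum_j\Pr[\mathcal E_j,\ Z\cap D_j\to v]\ge\frac b{b+\Lambda}\Pr[D\to v]-\frac\varepsilon n.$$
Sum over $v$ and apply Lemma 5. ∎

**Theorem 2.** Under the IC model and Assumption 1, Algorithm 2 uses polynomial time and polynomially many cascades. With probability at least $1-\delta$, its output satisfies, for every integer $b\ge1$,
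$$\sigma(S^A)\ge\big(1-e^{-k'/(bk)}\big)\frac b{b+\Lambda}\,\mathrm{OPT}_\gamma-5\varepsilon.\tag{11}$$
On the same event:

1. If $k'=k$, then $\sigma(S^A)\ge\mathrm{OPT}_\gamma/(\Lambda+2\sqrt\Lambda+2)-5\varepsilon$.
2. If $k'\ge k\lceil\Lambda/\varepsilon\rceil\ln(1/\varepsilon)$, then $\sigma(S^A)\ge(1-2\varepsilon)\mathrm{OPT}_\gamma-5\varepsilon$.
3. If $k'=k$ and $G$ is acyclic, then $\sigma(S^A)\ge(1-1/e)\mathrm{OPT}_\gamma-5\varepsilon$.

*Proof.* Allow failure probability $\delta/2$ in each step. By Theorem 1 and (1), the estimated spread is within $\varepsilon$ of $\sigma^\circ$ on all sets. So for every random $Z$ with $\mathbb E|Z|\le bk$, Lemma 1 gives
$$\sigma(S^A)\ge\sigma^\circ(S^A)\ge\big(1-e^{-k'/(bk)}\big)\mathbb E\sigma^\circ(Z)-3\varepsilon.$$
Lemma 7 now yields (11). For Part 1, take $b=\lceil\sqrt\Lambda\rceil$ and use $1-e^{-1/b}\ge1/(b+1)$. For Part 2, take $b=\lceil\Lambda/\varepsilon\rceil$.

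For Part 3, suppose that a path of $G$ from $u\in T$ contains a deleted edge $(x,v)$. By acyclicity, no path to $u$ visits $v$. Hence $r(u;v)=r(u)\ge\gamma$, and (5) gives $\pi(u,x;v)\le\eta/\gamma$. It follows that $\sigma^\circ(T)\ge\sigma(T)-n^4\eta/\gamma\ge\sigma(T)-\varepsilon$, so we can take $Z=T$ and $b=1$. ∎

The sample bound obtained is $\tilde O(n^{30}\varepsilon^{-6}\alpha^{-8}\gamma^{-8})$. We have not tried to optimize it.

#### 3.2.2 IMS on Arbitrary Undirected Networks

We now drop Assumption 1 and suppose that $p_{xy}=p_{yx}$. A cascade tries each unordered pair at most once. We may therefore use one independent live edge per unordered pair. Let $C(u)$ be the connected component of $u$ in the live graph $\omega$.

Individual edges may still be unlearnable. What matters, however, is the total estimation error between two components. For a symmetric real array $h$, define
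$$\Delta(u,v)=\mathbb E\big[\mathbf 1(C(u)\ne C(v))\,|h(C(u),C(v))|\big].$$
The data control this quantity when $u$ is a source. The following inequality transfers the control to other nodes.

**Lemma 8.** For every undirected IC network, every symmetric $h$ and all nodes $s,u,v$,
$$\Pr[s\to u]\,\Delta(u,v)\le n^2\big(\Delta(s,u)+\Delta(s,v)\big).$$

*Proof.* Write $W=C(s)$, $X=C(u)$ and $Y=C(v)$. Configurations with $s\in X\cup Y$ contribute at most $\Delta(s,u)+\Delta(s,v)$ to $\Delta(u,v)$. It remains to treat the event $\mathcal S$ that $W,X,Y$ are distinct.

Fix values of $X\ne Y$ with $s\notin X\cup Y$. Given these values, $W$ is distributed as the component of $s$ in the network induced on $V\setminus(X\cup Y)$. In an unconditioned configuration, $s\to u$ requires a live edge from that component to $X\cup Y$. Thus
$$\Pr[s\to u]\le\mathbb E[p(W,X)+p(W,Y)\mid X,Y],$$
and so
$$\Pr[s\to u]\,\mathbb E\big[\mathbf 1_{\mathcal S}|h(X,Y)|\big]\le\mathbb E\big[\mathbf 1_{\mathcal S}\,(p(W,X)+p(W,Y))\,|h(X,Y)|\big].$$

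Let $f(\omega)$ be the random variable whose mean defines $\Delta(s,v)$. Take $\omega\in\mathcal S$ and a pair $e$ joining $W$ to $X$. Since $h(X,Y)=h(W\cup X,Y)-h(W,Y)$,
$$|h(X,Y)|\le f(\omega+e)+f(\omega).$$
Also, $p_e\Pr[\omega]$ is at most both $\Pr[\omega]$ and $\Pr[\omega+e]$. Summing over $\omega$ for each fixed $e$, and then over $e$, gives
$$\mathbb E\big[\mathbf 1_{\mathcal S}\,p(W,X)|h(X,Y)|\big]\le n(n-1)\Delta(s,v).$$
Symmetrically, the term with $p(W,Y)$ is at most $n(n-1)\Delta(s,u)$. Finally, $n(n-1)+1\le n^2$. ∎

**Theorem 3.** Consider any undirected IC network with single-source cascades. From $\tilde O(n^{16}\varepsilon^{-2}\gamma^{-2})$ cascades, one can compute in polynomial time a network $\hat p$ and a set $S^A$ of at most $k$ nodes such that, with probability at least $1-\delta$,

1. $|\sigma^{\hat p}(T)-\sigma(T)|\le\varepsilon$ for every $T\subseteq V_{\gamma/2}$;
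2. $\sigma(S^A)\ge(1-1/e)\mathrm{OPT}_\gamma-3\varepsilon$.

*Proof.* Fit a symmetric $\hat p$ by Lemma 2, with $\zeta\le\gamma/8$ to be chosen. Put
$$\theta^0=\min(\theta,M),\qquad h=\hat\theta-\theta^0,\qquad\theta^\lambda=\theta^0+\lambda h\quad(0\le\lambda\le1).$$
A subscript $\lambda$ refers to the network $\theta^\lambda$. Capping changes the live-edge distribution by at most $n^2e^{-M}\le\zeta$ in $\ell_1$, so $\|P_0-P_1\|_1\le2\zeta$.

By the log-concavity of (2), $P_\lambda\ge\min(P_0,P_1)$ pointwise. Hence $P_\lambda$ and $P_0$ are within total variation distance $\zeta$. In particular, $r_\lambda(u)\ge\gamma/4$ for $u\in V_{\gamma/2}$.

Apply (3) to $P_0$ and $P_1$, for which $\hat a_y=a_ye^{-h(F_\tau,y)}$. Using $|1-e^{-z}|\ge|z|/(1+|z|)$ and $1+|h(F_\tau,y)|\le nM$, we get
$$\mathbb E_0\big[\mathbf 1(y\notin S_{\tau+1})|h(F_\tau,y)|\big]=\mathbb E_0\big[\mathbf 1(y\notin S_\tau)\,a_y|h(F_\tau,y)|\big]\le4nM\zeta.$$
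Summing over $\tau$ and passing to $P_\lambda$ gives $\mathbb E_\lambda[\mathbf 1(y\notin A)|h(A,y)|]\le5n^2M\zeta$. Since $A$ is the component of the source, summing over $y$ yields
$$\sum_s\mathcal D(\{s\})\,\Delta_\lambda(s,v)\le5n^3M\zeta\qquad\text{for every }v.$$
Now average Lemma 8 over the source. For all $u\in V_{\gamma/2}$ and all $v$, we obtain
$$\Delta_\lambda(u,v)\le40n^5M\zeta/\gamma.$$

Differentiating the product measure, with $dp_e/d\theta_e=1-p_e$, gives
$$\frac{d\sigma_\lambda(T)}{d\lambda}=\sum_eh_e\,\mathbb E_\lambda\big[|\Phi_{\omega+e}(T)|-|\Phi_\omega(T)|\big]=\mathbb E_\lambda\sum_{X,Y}h(X,Y)\,|Y|.$$
Here $X$ ranges over the components that meet $T$, and $Y$ over the others. The absolute value is at most $\sum_{u\in T}\sum_v\Delta_\lambda(u,v)$. Integrating over $\lambda$ and adding the capping error gives
$$|\sigma^{\hat p}(T)-\sigma(T)|\le41n^7M\zeta/\gamma.$$
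Since $M$ is logarithmic in $n$ and $t$, some $\zeta=\tilde\Theta(\varepsilon\gamma/n^7)$ proves Part 1.

Let $W$ be the set of nodes active in at least a $3\gamma/4$ fraction of the samples. By Hoeffding's inequality, $V_\gamma\subseteq W\subseteq V_{\gamma/2}$. Lemma 1, applied to $\hat p$ and $W$, proves Part 2. We allow failure probability $\delta/3$ for each of the three random steps. ∎

#### 3.2.3 IMS on Arbitrary Directed Networks with Attribution

A cascade *with attribution* also names, for each $v\in F_{\tau+1}$ with $\tau\ge0$, the first node of $F_\tau$ that has a live edge to $v$. Here "first" refers to a fixed known order of $V$. Edges into nodes that are already active remain unobserved.

**Theorem 4.** Consider any directed IC network with single-source cascades with attribution, and suppose that $S_L=A$ almost surely. With polynomial time and polynomially many cascades, one can find at most $k$ seeds such that, with probability at least $1-\delta$,
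$$\sigma(S^A)\ge\frac{\mathrm{OPT}_\gamma}{L+2}-4\varepsilon.$$

*Proof.* Call $(x,v)$ *tried* if, for some $\tau$, we have $x\in F_\tau$, $v\notin S_\tau$, and no earlier node of $F_\tau$ has a live edge to $v$. A sample shows which pairs are tried and whether they are live. Being tried does not depend on the pair's own state.

In this proof, let $\eta=\varepsilon\gamma/n^4$. Keep the pairs tried at least $\eta t/2$ times, estimate them by their success frequencies, and delete the rest. By Hoeffding's inequality, a polynomial $t$ ensures that the estimates have error at most $\varepsilon/n^3$ and that each deleted pair is tried with probability at most $\eta$. Define $G^\circ$ as before. If no deleted pair is tried then $A=A^\circ$, so $\Pr[A\ne A^\circ]\le n^2\eta$.

Put $\Psi_\omega(R,Z)=|\Phi(R)\cup\Phi^\circ(Z)|$, and let $\Psi(R,Z)$ be its mean. Fix $u\in V_\gamma$. Harris's inequality, applied for each source, gives
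$$\Psi(R\cup\{u\},Z)\le\mathbb E[\Psi_\omega(R\cup\{u\},Z)\mid u\in A].$$
Order paths by length, breaking ties in a fixed way. When $u\in A$, let $\Gamma$ be the first live path from the source to $u$. It has at most $L+1$ nodes. Let $\omega^-$ be $\omega$ with the edges of $\Gamma$ removed.

If $A=A^\circ$, every node reachable from $\Gamma$ has a kept live path from the source. Starting that path at its last node on $\Gamma$ avoids the edges of $\Gamma$. Nodes not reachable from $\Gamma$ are unaffected by removing those edges. Hence, in this case,
$$\Psi_\omega(R\cup\{u\},Z)\le\Psi_{\omega^-}(R,Z\cup V(\Gamma)).$$
Given $\Gamma$, the other edges are conditioned on a decreasing event. By Harris's inequality, the right side has conditional mean at most $\Psi(R,Z\cup V(\Gamma))$. So some path $\Gamma$ satisfies
$$\Psi(R\cup\{u\},Z)\le\Psi(R,Z\cup V(\Gamma))+n^3\eta/\gamma.$$

Apply this to each node of an optimal $T$ in turn, starting from $\Psi(T,\emptyset)=\sigma(T)$. We obtain $Z$ with $|Z|\le(L+1)k$ and $\sigma^\circ(Z)\ge\sigma(T)-\varepsilon$. The theorem follows from (1), Lemma 1 and $1-e^{-1/(L+1)}\ge1/(L+2)$. ∎

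## 4 Algorithms under the LT Model

### 4.1 Network Inference

Theorem 1 also holds under LT. Its proof used the form of $g_v$ in only two places.

The first is Lemma 2. The factors of (2) are now $1-p(A,v)$ and $p(F_{\tau-1},v)$, which are log-concave in $p$. Round $p_{xv}$ to the next multiple of $\xi$ above $(1-n\xi)p_{xv}$. This multiplies each factor by at least $1-n\xi$. It also maps every LT network into the polytope
$$\Big\{p:\ p_{xv}\ge\xi\ \text{ for all pairs},\quad\sum_xp_{xv}\le1-\xi\ \text{ for all }v\Big\}.$$
The log-likelihood has polynomially bounded gradient on this polytope, which contains at most $\xi^{-n^2}$ grid points. Using it in place of the box gives $\|P-\hat P\|_1\le\zeta$ as before.

The second is (4). It now follows from $p_{xv}=g_v(S\setminus\{x\})-g_v(S)$.

### 4.2 Influence Maximization from Samples

Harris's inequality is unavailable under LT. We use instead the *trace* of a node, which follows the unique live incoming edges backward from it.

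Inequality (5) remains true. Fix $S_0$, and condition on the trace of $x$ up to its first seed being a given path $\Gamma$ that avoids $v$. This fixes only choices of nodes on $\Gamma$. The event that the trace of $y$ meets $\Gamma$ before $v$ depends only on the choices of nodes off $\Gamma$. Its probability is at least $\pi(x,y;v)$, because $x\in\Gamma$. On this event, $S_0\to y$ avoiding $v$. Summing over $\Gamma$ and $S_0$ proves (5).

Lemma 5 used only (5), so it holds with the same $T$, $D$ and $Q$. The following lemma replaces Lemmas 6 and 7.

**Lemma 9.** Under LT, for every $b\ge1$ there is a random set $Z$ with $\mathbb E|Z|\le bk$ and
$$\mathbb E\sigma^\circ(Z)\ge\frac b{b+\Lambda}\,\sigma(T)-\varepsilon.$$

*Proof.* Let $\rho(x)=\Pr[x\in Q]$. It equals $1$ on $T$ and $0$ outside $D$. On $D\setminus T$, it is the total weight of the deleted edges into $x$. Whether $x\in Q$ depends only on the choice made by $x$.

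Fix $u\in T$ and put $U=D(u)\setminus T$. With probability at least $\gamma-n^2\eta-n\mu\ge\gamma/2$, we have $u\in A^\circ$ and every live path from $S_0$ to $u$ contains all of $U$. The trace of $u$ up to its first seed then contains $U$ and uses only kept edges. So $|U\cap S_0|\le1$, and no node of $U\setminus S_0$ lies in $Q$. Conditioning on $S_0$ gives
$$\gamma/2\le\exp\Big(1-\sum_{x\in U}\rho(x)\Big).$$
Thus $\sum_{x\in U}\rho(x)\le\Lambda-1$. Summing over $u$ and adding the nodes of $T$ gives $\sum_x\rho(x)\le\Lambda k$.

Put $\lambda=b/\Lambda$. Include each $x$ in $Z$ independently with probability $z_x=\min(1,\lambda\rho(x))$, so that $\mathbb E|Z|\le bk$.

Explore the trace of a node $v$ in $G^\circ$. At each new node $x$, first reveal whether $x\in Z$, and stop if so. Otherwise reveal the choice of $x$, and stop if $x\in Q$. The exploration also ends when the trace dies or repeats a node.

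Given the past, the two kinds of stop have probabilities $z_x$ and $(1-z_x)\rho(x)\le z_x/\lambda$. If $v\in\Phi^\circ(Q)$, one of them occurs, and the first kind implies $v\in\Phi^\circ(Z)$. Therefore
$$\Pr[v\in\Phi^\circ(Q)]\le(1+1/\lambda)\Pr[v\in\Phi^\circ(Z)].$$
Sum over $v$ and apply Lemma 5. ∎

**Theorem 5.** Under the LT model and Assumption 1, Algorithm 2 satisfies all the conclusions of Theorem 2.

*Proof.* Repeat the proof of Theorem 2 with Lemma 9 in place of Lemma 7. The acyclic case uses only (5). ∎

## 5 Impossibility Results

In every instance below $V_\gamma=V$, so the benchmark is the unrestricted optimum. The bounds concern the worst-case expected ratio of an algorithm that returns at most $k$ seeds. They hold even if it knows the cascade distribution exactly and has unlimited time.

**Theorem 6.** For every $k\ge1$, the following hold for cascades from one fixed source.

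1. Under IC or LT, no algorithm has a ratio above $(1+o(1))/\ln(1/\gamma)$ as $\gamma\to0$, even if Assumption 1 holds with $\alpha=(1+\ln(1/\gamma))^{-2}$.
2. For every $L\ge2$ and $\varepsilon>0$, there is $\gamma>0$ such that no algorithm has a ratio above $1/(L-1)+\varepsilon$ in the setting of Theorem 4.

*Proof.* The network consists of a source $s$ and $k$ disjoint gadgets. Each gadget has:

- a chain $d_1,\dots,d_m$, with parameter $\xi$ on $(s,d_1)$ and $q$ on each $(d_i,d_{i+1})$;
- $N$ private leaves for each $d_i$, attached with parameter $1/2$;
- $J$ candidates, each attached to $d_m$ with parameter $\xi$;
- edges from one uniformly random *hidden* candidate to every $d_i$.

In an observed cascade, a candidate becomes active only after its whole chain has. So the samples, even with attribution, are independent of which candidates are hidden. The output thus contains a hidden candidate with probability at most $k/J$.

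Seeding $s$ activates at most $k\xi m$ chain nodes in expectation. Seeding a chain node activates at most $1/(1-q)+\xi m$, because the hidden candidate's incoming edge is live with probability $\xi$. Leaves and other candidates activate none. The source, the candidates and the seeded leaves number at most $3kJ$.

Suppose that seeding a hidden candidate activates each node of its chain with probability at least $a$, where $am\ge1$. Then the optimum is at least $(1+N/2)kam$. By subadditivity, the expected ratio is at most
$$\frac{1/(1-q)+2\xi m}{am}+\frac kJ+\frac{6J}N.\tag{12}$$

For Part 1, let $x=\ln(1/\gamma)$ be large, and take
$$\ell=\lfloor x\rfloor+1,\qquad q=1-\frac1\ell,\qquad m=\lfloor(\ell-1)(x-4\ln x)\rfloor,\qquad\xi=\frac1m.$$
Since $m\le x^2$ and $\ln(1/q)\le1/(\ell-1)$, every node is activated with probability at least $\xi^2q^m\ge\gamma$.

Under IC, give every hidden edge probability $q$, so that $a=q$. Under LT, give weight $q$ to the hidden edge into $d_1$, and weight $q/\ell$ to the others. Then $a=q$ by induction along the chain, since $q/\ell+q^2=q$. In both models, Condition 1 holds with $\alpha=\ell^{-2}\ge(1+x)^{-2}$. With $J=k\ell^2$ and $N=k\ell^4$, the bound (12) is
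$$\frac{\ell+2}{qm}+\frac7{\ell^2}=\frac{1+O(x^{-1}\ln x)}{x}.$$

For Part 2, take $m=L-1$ and $q=\xi\le1/2$, and give the hidden edges probability $1$. Cascades last at most $L$ steps, and we can take $\gamma=\xi^L$ and $a=1$. Choose $\xi$ small, then $J$ large, and then $N$ large in (12). ∎

**Theorem 7.** Let $k=\ell^2$ for an integer $\ell\ge2$, and let $\gamma=\ell^{-3}$. On acyclic IC networks without attribution, no algorithm has a ratio above $8\gamma^{1/3}$ in either of these cases:

1. Condition 1 holds with $\alpha=1/4$, and the seed sets have size two but need not satisfy Condition 2.
2. The cascades are single-source, but Condition 1 need not hold.

*Proof.* Take $\ell$ groups, each with one hub, $k$ spokes and an audience of $N=\ell^3$ nodes. In an ordinary group, the hub has an edge of probability $1/k$ to each audience node. In one uniformly random special group, each spoke has such edges instead.

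For Case 1, seed a uniformly random spoke together with its hub. For Case 2, add one new node per spoke, with edges of probability $1$ to that spoke and its hub, and seed a uniformly random new node. In both cases every node is activated with probability at least $\ell^{-3}$, and the cascade distribution does not depend on the special group.

Seeding the special spokes gives spread at least $(1-1/e)N$. Each seed activates at most one spoke, so the algorithm's output activates at most $k/\ell$ special spokes in expectation. The special audience therefore contributes at most $N/\ell$. The ordinary audiences contribute at most $\ell N/k=N/\ell$, and all other nodes at most $3k=3N/\ell$. The ratio is at most $5/((1-1/e)\ell)<8/\ell$. ∎

## 6 Conclusion and Future Work

Good seeds can be chosen from cascades in which they were never seeds. Under Assumption 1, the worst-case price on directed IC and LT networks is a factor of $(1+o(1))\ln(1/\gamma)$. For single-source IC cascades without that assumption, undirected networks retain the usual greedy ratio, and directed networks with attribution lose a factor of about the cascade depth.

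Several questions remain. Our sample bounds are far from practical, and we do not know the right exponents. We have not determined the optimal ratio for LT networks without Condition 1. It would also be useful to extend the dominator argument to other threshold models, and to data in which the edge parameters vary with the content being spread.

## References

- Balkanski, E., Rubinstein, A., Singer, Y., 2017. The limitations of optimization from samples. STOC.
- van den Berg, J., Kesten, H., 1985. Inequalities with applications to percolation and reliability. J. Appl. Probab. 22.
- Chen, W., Sun, X., Zhang, J., Zhang, Z., 2020. Optimization from structured samples for coverage functions. ICML.
- Feng, S., Chen, W., 2023. Combinatorial causal bandits. AAAI.
- Gladkov, N., 2024. Percolation inequalities and decision trees. arXiv:2408.08457.
- Goyal, A., Bonchi, F., Lakshmanan, L.V.S., 2011. A data-based approach to social influence maximization. Proc. VLDB Endow. 5.
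- Harris, T.E., 1960. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56.
- He, X., Xu, K., Kempe, D., Liu, Y., 2016. Learning influence functions from incomplete observations. NIPS.
- Kagan, A., Levina, E., Zhu, J., 2024. Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100.
- Kempe, D., Kleinberg, J., Tardos, É., 2003. Maximizing the spread of influence through a social network. KDD.
- Lengauer, T., Tarjan, R.E., 1979. A fast algorithm for finding dominators in a flowgraph. ACM Trans. Program. Lang. Syst. 1.
- Liu, X., Dai, X., Zuo, J., Wang, S., Joe-Wong, C., Lui, J.C.S., Chen, W., 2025. Offline learning for combinatorial multi-armed bandits. ICML; arXiv:2501.19300.
- Narasimhan, H., Parkes, D.C., Singer, Y., 2015. Learnability of influence in networks. NIPS.
- Nemhauser, G.L., Wolsey, L.A., Fisher, M.L., 1978. An analysis of approximations for maximizing submodular set functions I. Math. Program. 14.
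- Netrapalli, P., Sanghavi, S., 2012. Learning the graph of epidemic cascades. SIGMETRICS.
- Pouget-Abadie, J., Horel, T., 2015. Inferring graphs from cascades: A sparse recovery framework. ICML.
- Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist. 23.
- Zhang, Z., Chen, W., Sun, X., Zhang, J., 2021. Network inference and influence maximization from samples. arXiv:2106.03403.
- Zhang, Z., Chen, W., Sun, X., Zhang, J., 2022. Online influence maximization with node-level feedback using standard offline oracles. AAAI.
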